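# Spurious Determinism in Vector Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vector autoregressions estimated in levels tend to attribute the slow movements of the data to initial conditions. This paper shows that the effect is a dynamic counterpart of spurious factor analysis, and derives its limit law. Let a VAR(1) with an intercept be fitted by least squares to $n$ driftless Gaussian random walks of length $T$, with any nonsingular innovation covariance. Let $n,T\to\infty$ at any rates such that $n\le T/12$. We prove that the fitted model's forecast from the first observation reproduces the realized path, smoothed by a Gaussian kernel of explicit width. The true deterministic component is constant, yet the share of variation left to the shocks tends to zero. For a panel of independent walks with equal variances, it is asymptotic to $c\sqrt{1/n-1/T}$ with $c\approx1.32$. The estimated contribution of the shocks is asymptotically orthogonal to the true one. If $T\to\infty$ first, the $n^{-1/2}$ law extends to driftless cointegrated VAR($p$) systems with non-Gaussian innovations, where $n$ counts the stochastic trends.

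KEY WORDS: Spurious factors, vector autoregression, initial conditions, historical decomposition, Karhunen-Loève expansion.

## 1 Introduction

Macroeconomists who fit a VAR to persistent data usually keep the data in levels. This avoids pretesting, and the coefficients are consistent with or without unit roots (Sims, Stock and Watson, 1990). The fitted model splits each series in two. One part is the *deterministic component*, the forecast of the whole sample made from the initial conditions. The other is the cumulated effect of the estimated shocks, which a historical decomposition divides among structural sources.

Sims (1996, 2000) noticed that the first part is often implausibly large. According to the fitted model, swings that took decades to unfold were foreseeable at the outset. Jarociński and Marcet (2010) and Giannone, Lenza and Primiceri (2019) design priors that discipline the role of initial conditions. Bergholt et al. (2024) show how strongly historical decompositions depend on the deterministic component.

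The usual explanation is that a VAR with many coefficients can generate elaborate deterministic paths. This shows that overfitting is possible. But least squares minimizes one-step errors and never looks at the $T$-step forecast. Why should that forecast follow the data, and how closely does it do so? We know of no large-dimensional theory that answers these questions.

We take our cue from Onatski and Wang (2021). They prove that the principal components of many independent integrated series converge to cosines of time, and that the first three absorb about 83% of the variation. We show that such trigonometric functions also allow a VAR to 'predict' its own sample.

Our main result concerns a VAR(1) with an intercept, fitted to $n$ driftless Gaussian random walks, as $n,T\to\infty$ with $n\le T/12$. The deterministic component at date $t$ is asymptotically a Gaussian moving average of the *realized* data, centered at $t$, with variance $2t(T-n)/n$. Its share in the variation of every series tends to one, and we find the exact rate and constant. Under sequential limits, the rate and constant carry over to driftless cointegrated systems with lags and non-Gaussian innovations.

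The intuition is as follows. Each series loads on the $k$-th spurious factor with a coefficient of order $1/k$. Some linear combination of the $n$ series therefore reproduces this factor, up to a noise with quadratic variation of order $k^2/n$. The regressors thus contain a clock, and the one-step regression learns to advance it. The noise attenuates the regression, as a measurement error would, in proportion to the squared frequency. Attenuation of that form is diffusion. So iterating the fitted VAR replays the sample and slowly blurs it.

The closest formal results are of two kinds. For fixed dimension, Phillips (1998b) shows that long-horizon impulse responses and forecasts of an unrestricted VAR have random limits, given by a matrix exponential. Abadir, Hadri and Tzavalis (1999) show that the coefficient bias grows with the dimension. For growing dimension, Onatski and Wang (2018) and Bykhovskaya and Gorin (2022) study canonical correlations, which are eigenvalues of symmetric matrices. Our object is the $T$-th power of a non-normal random matrix, applied to a vector from the same sample.

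The proof borrows several ideas. The Karhunen-Loève reading of spurious fits is due to Phillips (1998a). The view of least squares dynamics as a Galerkin projection of the shift comes from work on dynamic mode decomposition (Korda and Mezić, 2018). Lemma 7 adapts the method of random characteristics (von Soosten and Warzel, 2019), and Lemma 8 is in the spirit of isotropic local laws (Bloemendal et al., 2014).

Section 2 states the main theorem. Section 3 treats historical decompositions and more general systems. Section 4 concludes. All proofs are in the Appendix.

## 2 Setting and main results

Consider the $n$-dimensional process
$$X_t=X_0+\sum_{u=1}^t\varepsilon_u,\qquad t=1,\dots,T. \tag{1}$$

**Assumption A1.** *The $\varepsilon_u$ are i.i.d. $N(0,\Sigma)$. The positive definite matrix $\Sigma$ and the vector $X_0$ are otherwise arbitrary.*

**Assumption A2.** *$n,T\to\infty$ and $n\le T/12$.*

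A researcher regresses $X_t$ on a constant and $X_{t-1}$, and obtains $\hat c$ and $\hat A$. The estimated deterministic component is
$$D_0=X_0,\qquad D_t=\hat c+\hat AD_{t-1}. \tag{2}$$
At the true parameters, this recursion would give $D_t=X_0$ for all $t$.

We compare $D_t$ with
$$S_t=X_0+\sum_{u=1}^T\Phi\Big(\frac{t-u}{\ell_t}\Big)\varepsilon_u,\qquad \ell_t^2=\frac{2t(T-n)}{n}, \tag{3}$$
where $\Phi$ is the standard normal distribution function. This is a two-sided Gaussian moving average of the data with bandwidth $\ell_t$, the path being extended by constants outside the sample.

Let $L$ be any nonrandom matrix with $n$ columns such that $\operatorname{tr}(L\Sigma L')=1$. A row vector $L$ selects one series or one linear combination, whereas $L\propto I_n$ pools the panel. For a path $Y$, put $\|Y\|_L^2=T^{-2}\sum_{t=1}^T|LY_t|^2$. With $\bar X$ the sample mean, define
$$R_L^2=1-\frac{\|X-D\|_L^2}{\|X-\bar X\|_L^2},\qquad c_*=\frac{2(2-\sqrt2)}{3\sqrt\pi}\approx0.220 .$$

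**Theorem 1.** *Under A1 and A2, for any sequence of such matrices $L$:*

*(i) $\|D-S\|_L^2=o_P(n^{-1/2})$;*

*(ii) $\|X-D\|_L^2\big/\sqrt{1/n-1/T}\xrightarrow{P}c_*$;*

*(iii) $R_L^2\xrightarrow{P}1$. If, in addition, the spectral norm of $L\Sigma L'$ tends to zero, then*
$$\frac{1-R_L^2}{\sqrt{1/n-1/T}}\xrightarrow{P}6c_*=\frac{4(2-\sqrt2)}{\sqrt\pi}\approx1.32 .$$

By (ii), the error in (i) is negligible relative to the gap between $X$ and $D$. So (3) describes both what the deterministic component captures and what it leaves to the shocks.

Away from the ends of the sample, the filter (3) multiplies the $k$-th spurious factor $\cos(\pi kt/T)$ by
$$\exp\{-\pi^2k^2(1/n-1/T)\,t/T\}.$$
Thus the factors with $k\ll\sqrt n$ go to the initial conditions, and those with $k\gg\sqrt n$ go to the shocks. The latter carry a share of order $\sum_{k>\sqrt n}k^{-2}$, which explains the rate.

The extra condition in (iii) holds for a pooled panel of independent walks with equal variances. The limiting formula then gives $R_L^2$ equal to 0.51, 0.72 and 0.82 at $(n,T)=(7,240)$, $(20,240)$ and $(50,710)$. These are values of an asymptotic expression, and we have not assessed its accuracy at such sizes.

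The theorem does not imply that random walks can be forecast. The estimated coefficients have stored the sample, and recursion (2) reads it back.

## 3 Spurious decompositions

### 3.1 The contribution of the shocks

Under any identification scheme, the estimated contributions of all the structural shocks add up to $X_t-D_t$. Their true contribution is $X_t-X_0$. Theorem 1 shows that the estimate is too small. The next result shows that it also has the wrong shape.

**Proposition 2.** *Under A1 and A2,*
$$\frac{T^{-2}\sum_{t=1}^T(X_t-D_t)'L'L(X_t-X_0)}{\|X-D\|_L\,\|X-X_0\|_L}\xrightarrow{P}0 .$$

Hence neither rescaling nor a different identification of the shocks can repair the decomposition.

### 3.2 Lags, cointegration and priors

We now fix the system and let $T\to\infty$ first.

**Assumption A3.** *$X_t$ follows a VAR($p$) of fixed dimension, without deterministic terms and with fixed initial values. The innovations are i.i.d. with zero mean, nonsingular covariance and finite fourth moments. The companion matrix has eigenvalue one with algebraic and geometric multiplicity $n\ge1$. Its other eigenvalues lie strictly inside the unit circle.*

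Let $D_t$ be the forecast from the initial values made by a least squares VAR($p$) with an intercept. The regression may include a fixed finite set of dummy observations. This covers posterior means under conjugate priors whose tightness does not change with $T$.

**Theorem 3.** *Let A3 hold, and let $\Delta X_{it}$ have long-run variance $\varpi_i^2>0$. As $T\to\infty$,*
$$\frac1{\varpi_i^2T^2}\Big(\sum_{t=1}^T(X_{it}-D_{it})^2,\ \sum_{t=1}^T(X_{it}-\bar X_i)^2\Big)\xrightarrow{d}(U_n,U).$$
*The limit law depends only on $n$, and $U$ is the integral of a squared demeaned Wiener process. Moreover, $\sqrt n\,U_n\xrightarrow{P}c_*$ as $n\to\infty$.*

In this limit the severity of the problem depends only on the number of stochastic trends. Lags and stationary variables do not affect it, and a prior of fixed tightness does not remove it.

## 4 Discussion and conclusion

A deterministic component that tracks the data is no evidence that the slow movements of the data were predetermined. It is what a VAR with many stochastic trends produces when every movement is caused by shocks.

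Formula (3) gives a benchmark that needs no estimation. If the reported component resembles this moving average, the decomposition should be recomputed with the unit roots imposed. In model (1), doing so makes $D_t$ the straight line from $X_0$ to $X_T$. For independent walks with equal variances, the pooled $R_L^2$ then tends to zero rather than to one.

Our results require exact unit roots and no drift. The joint limit also requires Gaussian innovations and one lag. The constant $1/12$ comes from the proof, and we do not know how far it can be raised. Priors that tighten with the sample size are not covered.

## 5 Appendix

### 5.1 The fitted VAR as a projection

Least squares commutes with invertible affine maps of the data. We therefore replace $X_t$ by $W_t=(T\Sigma)^{-1/2}(X_t-X_0)$, and keep the names $D_t,S_t$ for the transformed paths. Put
$$\xi_t=\Delta W_t,\qquad V_t=W_T-W_t,\qquad \nu_0=1/n-1/T,\qquad \alpha=T\nu_0 .$$
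Passing to subsequences, we assume that $n/T\to\gamma\le1/12$.

A prime denotes transposition without conjugation. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. Positive constants $c,C$ may change from line to line. An event holds *w.o.p.* if its probability is $1-O(n^{-K})$ for every $K$. We use two standard facts.

**(F1)** The singular values of a $p\times q$ standard Gaussian matrix, $q\le p$, lie within $\sqrt q+x$ of $\sqrt p$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001).

**(F2)** For a standard Gaussian vector $g$,
$$P(|g'Ag-\operatorname{tr}A|>x)\le C\exp\{-c\min(x^2/\|A\|_F^2,\ x/\|A\|)\}$$
(Rudelson and Vershynin, 2013). We combine this with nets of size $9^n$ on the unit sphere to bound spectral norms.

For complex functions on $\{0,\dots,T\}$, let
$$\langle g,h\rangle=\frac1T\sum_{t<T}g_th_t,\qquad \|h\|^2=\langle\bar h,h\rangle,\qquad [g,h]=T\sum_{t=1}^T\Delta g_t\Delta h_t .$$
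Let $\mathcal V$ be the space of functions $h=a+b'W$ with $a\in\mathbb C$ and $b\in\mathbb C^n$. Below, $b$ always denotes the coefficient vector of $h$.

Let $\mathbb D=\{\mu:|1-\mu/T|<1\}$, and let $d(\mu)$ be the distance from $\mu\in\overline{\mathbb D}$ to $\partial\mathbb D$. Put $E(\mu)=(1-\mu/T)^T$, so that $|E(\mu)|\le e^{-d(\mu)}$. For $s\in\mathbb D$ write
$$z=1-s/T,\qquad\sigma=d(s),\qquad\Lambda=1+|s|/n,$$
and define
$$\mathcal B(g,h)=\sum_{t<T}(g_t-zg_{t+1})h_t+g_Th_T=s\langle g,h\rangle-z\sum_{t<T}h_t\Delta g_{t+1}+g_Th_T .$$
With $J(h)=\sum_{t=1}^T|h_t-zh_{t-1}|^2$, expanding the squares gives
$$2\operatorname{Re}\mathcal B(\bar h,h)=J(h)+T(1-|z|^2)\|h\|^2+|h_0|^2+|h_T|^2. \tag{4}$$
Finally, let
$$H=\mathcal B(W,W')=\sum_{t=1}^TW_t(W_t-zW_{t-1})',\qquad G=H^{-1},\qquad m=\operatorname{tr}G,\qquad\nu=1/m .$$

**Lemma 4.** *Let $F$ be the complex span of at most two nonrandom real functions. W.o.p., for all $s\in\mathbb D$, $h\in\mathcal V$ and $f\in F$:*

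*(a) $J(h+f)\ge c|b|^2$, even if the sum in $J$ is restricted to $t\le T/2$;*

*(b) $|\sum_{t<T}h_t\xi_{t+1}|\le C(\sqrt n\|h\|+|b|)$;*

*(c) $\|G\|\le C$, $\ \|G\|_F\ge c\sqrt n/\Lambda$, $\ \operatorname{Re}\nu\ge c/n$ and $|\nu|\le C\Lambda^2/n$.*

*Proof.* (a) Subtracting consecutive terms, we see that for any $g$ the restricted sum is at least $\frac12\sum|\Delta g_t-z\Delta g_{t-1}|^2$, over even $t\le T/2$. For $g=h+f$, the contribution of $f$ lies in the span of at most four fixed real vectors, which we project out. What remains is $T^{-1/2}$ times a standard Gaussian matrix of size $(T/4-O(1))\times2n$, applied to $(b',-zb')'$. Since $2n\le T/6$, (F1) gives (a).

(b) Split $\{0,\dots,T-1\}$ into $\lfloor n/4\rfloor$ consecutive blocks with lengths of order $T/n$. Let $\check W_t$ be $W_t$ minus its value at the start of its block. Take real unit vectors $b_1,b_2$.

The quadratic form $b_1'(\sum\xi_{t+1}\check W_t')b_2$ is centered, and its matrix has spectral and Frobenius norms $O(n^{-1})$ and $O(n^{-1/2})$. The form $\|b_1'\check W\|^2$ has mean $O(n^{-1})$, and the corresponding norms are $O(n^{-2})$ and $O(n^{-3/2})$. By (F2), w.o.p.
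$$\Big\|\sum_{t<T}\xi_{t+1}\check W_t'\Big\|\le C,\qquad\|\langle\check W,\check W'\rangle\|\le C/n. \tag{5}$$
The function $h-b'\check W$ is constant on blocks and has norm at most $\|h\|+C|b|/\sqrt n$. Applying (F1) to the block sums of $\xi$ gives (b).

(c) By (a) and (4), the Hermitian part of $H$ is at least $cI$. So $\|G\|\le C$ and $\operatorname{Re}m\ge c\|G\|_F^2$. Consider the vectors orthogonal to $W_T$ and to the values of $W$ at the block starts. On this subspace, (5) bounds the bilinear form of $H$ by $C\Lambda$. Hence $H$ has at least $n/2-2$ singular values below $C\Lambda$, and $\|G\|_F\ge c\sqrt n/\Lambda$. The bounds on $\nu$ follow because $|m|^2\le n\|G\|_F^2$. □

For $e\in\{0,T\}$, let $h^e\in\mathcal V$ be the solution of
$$\mathcal B(g,h^e)=g_e\quad\text{for all }g\in\mathcal V .$$
By (4) it is unique, and it is analytic in $s$. Taking $g=\overline{h^e}$ yields
$$J(h^e)+T(1-|z|^2)\|h^e\|^2+|1-h^e_e|^2+|h^e_{T-e}|^2=1. \tag{6}$$
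Thus $|h^e_0|,|h^e_T|\le2$, $\|h^e\|^2\le1/\sigma$ and $|b|\le C$. Taking $g=1$ and $g=W$, and using Lemma 4(b), we get for $\sigma\ge1$
$$\langle1,h^e\rangle=(1-h^e_T)/s,\qquad|\langle V,h^e\rangle|\le C\sqrt n/|s|. \tag{7}$$

Let $w_t=(1,W_t')'$, $M_0=\sum_{t<T}w_tw_t'$ and $M_1=\sum_{t<T}w_{t+1}w_t'$. Then $(1,D_t')'=(M_1M_0^{-1})^tw_0$, whose generating function is $M_0(M_0-zM_1)^{-1}w_0$. Moreover, $M_0-zM_1=\mathcal B(w,w')-w_Tw_T'$. The Sherman-Morrison formula and (7) give, for small $|z|$,
$$\frac1T\sum_{t\ge0}z^tD_t=\frac{W_T}s-\langle V,h^0\rangle-rQ, \tag{8}$$
where
$$r=h^0_T,\qquad\psi=1-h^T_T,\qquad Q=\langle V,h^T\rangle/\psi .$$

**The characteristic root.** For $\mu\in\partial\mathbb D$, put
$$P(\mu)=\frac{s-\mu-\nu\mu^2}{1-\mu/T}=T\Big(1-\frac z{1-\mu/T}\Big)+\nu|\mu|^2 .$$
Then $\operatorname{Re}P(\mu)\ge\sigma+c|\mu|^2/n$. By the argument principle, $\kappa+\nu\kappa^2=s$ has exactly one root $\kappa\in\mathbb D$.

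Evaluate $|P(\mu)|=|\kappa-\mu|\,|1+\nu(\kappa+\mu)|$ at the boundary point nearest to $\kappa$. Since $d(\kappa)\le|\kappa|$, we obtain
$$\sigma+c|\kappa|^2/n\le d(\kappa)(1+C|\nu\kappa|). \tag{9}$$
Next, $\operatorname{Re}\kappa>0$ and $\kappa=m(1+\nu\kappa)-m$, so $|1+\nu\kappa|\ge\operatorname{Re}m/|m|$. Also $\nu\kappa(1+\nu\kappa)=\nu s$. Therefore, up to factors $C\Lambda^C$,
$$|1+\nu\kappa|\asymp1,\qquad|\kappa|\asymp|s|,\qquad d(\kappa)\gtrsim\sigma+|s|^2/n. \tag{10}$$

Let $P_0$ and $\kappa_0$ be the same objects with $\nu_0$ in place of $\nu$. They also satisfy (9) and (10). Moreover, $|\kappa_0|\le|s|$, and (9) implies
$$d(\kappa_0)\ge\sigma-C\sigma^2/n. \tag{11}$$

The function $y=1-\kappa_0/T$ solves $y=(z+\alpha+\alpha y^2)/(1+2\alpha)$. So $y(z)$ is the probability generating function of the number $\tau$ of marked leaves of a subcritical branching process. In this process an individual is a marked leaf, is an unmarked leaf, or has two children, with probabilities proportional to $1,\alpha,\alpha$. Differentiation gives $\mathbb E\tau=1$, $\operatorname{Var}\tau=2\alpha$ and $\mathbb E\tau^3\le C\alpha^2$.

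With i.i.d. copies $\tau_i$ of $\tau$, define
$$p_{tu}=\Pr(\tau_1+\dots+\tau_u\le t),\qquad S^\circ_t=\sum_{u=1}^Tp_{tu}\xi_u,\qquad h^\circ_t=(\kappa_0/s)y^t .$$
Summing geometric series,
$$\frac1T\sum_{t\ge0}z^tS^\circ_t=\frac{W_T}s-\langle V,h^\circ\rangle,\qquad\langle V,h^\circ\rangle=\frac1s\sum_{u=1}^T(1-y^u)\xi_u. \tag{12}$$

### 5.2 Proof of Theorem 1

Fix a small $\eta\in(0,10^{-3})$. Call a point $s\in\mathbb D$ with $\sigma\ge1$ *inner* if $|s|\le n^{1+\eta}$, and *outer* otherwise. For large $n$, outer points can exist only if $\gamma=0$.

We write $A\prec B$, or $A=O_\prec(B)$, if for some $C$ and every $\epsilon>0$, w.o.p. $|A|\le n^\epsilon\Lambda^CB$ simultaneously over the stated range of parameters. The finitely many exponents $C$ that occur do not depend on $\eta$. We take $\eta$ so small that $C\eta<0.01$ for all of them.

The next two lemmas are proved in Sections 5.4 and 5.5.

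**Lemma 5.** *For inner $s$:*

*(i) $\psi\prec|s|/n$ and $r-y^T\prec\min\{|s|/n,\ n^{-1/2}\}$;*

*(ii) $\|h^T\|\prec n^{-0.1}$ and $|\langle V,h^T\rangle|^2\prec(n\sigma)^{-1}+n^{-1.6}$;*

*(iii) if $|s|\le n^{0.55}$, then $|\langle V,h^0-h^\circ\rangle|^2\prec|s|^{-2}+n^{-0.8}$.*

**Lemma 6.** *Let $\beta=(1-\sqrt\gamma)^{-2}$, $\delta=\eta/4$ and $\sigma_n=(\beta/4+\delta)\log n$. With probability tending to one, for all $s$ with $\sigma\ge\sigma_n$, we have $|\psi|\ge c\Lambda^{-C}|s|/n$ if $s$ is inner, and $|\psi|\ge1/2$ if $s$ is outer.*

We work on the event of Lemma 6. For $\sigma\ge\sigma_n$, the function $Q$ is analytic, and
$$|Q|^2\prec\frac n{|s|^2}\Big(\frac1\sigma+n^{-0.6}\Big)\ \text{ (inner)},\qquad|Q|^2\le\frac{Cn}{|s|^2}\ \text{ (outer)}. \tag{13}$$
By (8) and (12), the generating function $T^{-1}\sum z^t(S^\circ_t-D_t)$ equals $R_1+R_2+R_3$, where
$$R_1=\langle V,h^0-h^\circ\rangle,\qquad R_2=(r-y^T)Q,\qquad R_3=y^TQ .$$

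Suppose that $R=T^{-1}\sum z^tR_{(t)}$ is analytic on the disc $|z|\le1-\sigma/T$. Parametrize its boundary by $z=(1-\sigma/T)e^{ix/T}$, $|x|\le\pi T$. Parseval's identity gives
$$\frac1T\sum_{t\le T}|R_{(t)}|^2\le(1-\sigma/T)^{-2T}\frac1{2\pi}\int|R|^2\,dx. \tag{14}$$
For $\sigma\le\sqrt n$ we have $|s|\asymp\sigma+|x|$ on this circle. We use a different circle for each term.

*For $R_1$, take $\sigma=1$.* By Lemma 5(iii), the part of the integral with $|s|\le n^{0.55}$ is $O_\prec(1)$. Elsewhere use (7) and the bound $\mathbb E|\langle V,h^\circ\rangle|^2\le4n/|s|^2$, which follows from (12). So (14) is $O_P(n^{0.45})$.

*For $R_2$, take $\sigma=\sigma_n$.* The prefactor in (14) is $O(n^{\beta/2+2\delta})$. By Lemma 5(i) and (13), the inner points contribute $O_\prec(n^{-1/2})$ to the integral. As $\beta<1.98$, their contribution to (14) is $o_P(\sqrt n)$. The outer points contribute $O(n^{-\eta})$ to the integral. They occur only when $\beta=1$, so their contribution to (14) is $O(n^{1/2-\eta/2})$.

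*For $R_3$, take $\sigma=n^{0.3}$.* By (11), $(1-\sigma/T)^{-T}|y|^T\le C$. By (13), the right side of (14) is $O_\prec(n^{0.4})$.

Altogether,
$$T^{-1}\sum_{t\le T}|D_t-S_t^\circ|^2=o_P(\sqrt n).$$

We now replace $S^\circ$ by $S$. Let $\ell=\ell_T\asymp T/\sqrt n$. By Chebyshev's inequality, both $p_{tu}$ and $\Phi((t-u)/\ell_t)$ differ from $1\{u\le t\}$ by at most $C\min\{1,\ell^2/(t-u)^2\}$. For any fixed $c$ and $C$, they differ from each other by $o(1)$ uniformly over $t\ge cT$ and $|t-u|\le C\ell$. This follows from the Berry-Esseen theorem, whose error is $O(\sqrt{\alpha/u})=O(n^{-1/2})$. Hence their squared differences sum to $o(T\ell)$, and
$$T^{-1}\sum_{t\le T}|D_t-S_t|^2=o_P(\sqrt n). \tag{15}$$

In the original units, $\|D-S\|_L^2$ is a weighted average of the $n$ coordinatewise terms of (15), after a fixed rotation. The weights $\pi_i$ are the eigenvalues of $\Sigma^{1/2}L'L\Sigma^{1/2}$, and they sum to one. The law of the transformed path $D-S$ is rotation invariant. So, conditionally on the left side of (15), this average has mean equal to that left side divided by $n$. Markov's inequality proves (i).

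For (ii), let $\mathbf Q$ be the $T\times T$ matrix with entries $1\{u\le t\}-\Phi((t-u)/\ell_t)$. Then $\|X-S\|_L^2=T^{-2}\sum_i\pi_i|\mathbf Qg_i|^2$, with independent standard Gaussian vectors $g_i$. Since $2\int_0^\infty\Phi(-x)^2dx=(\sqrt2-1)/\sqrt\pi$, its mean is
$$T^{-2}\|\mathbf Q\|_F^2\sim\frac{\sqrt2-1}{\sqrt\pi}\,T^{-2}\sum_{t\le T}\ell_t\sim c_*\sqrt{\nu_0}.$$
The absolute row and column sums of $\mathbf Q$ are $O(\ell)$, so $\|\mathbf Q\|=O(\ell)$. The ratio of the variance to the squared mean is at most $2\|\mathbf Q\|^2/\|\mathbf Q\|_F^2=O(\ell/T)\to0$. Together with (i), this proves (ii).

Finally, $\|X-\bar X\|_L^2$ is a $\pi$-weighted average of i.i.d. variables with bounded variance and mean tending to $1/6$. Each of them exceeds a constant times a $\chi^2_3$ variable, as one sees by keeping three Karhunen-Loève terms. By Jensen's inequality, $\mathbb E\|X-\bar X\|_L^{-2}\le C$. If $\max_i\pi_i\to0$, the average converges in probability to $1/6$. This proves (iii). □

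### 5.3 Two probabilistic estimates

**Lemma 7.** *For inner $s$, $m-1/\nu_0\prec|s|$. In particular, $\nu-\nu_0\prec|s|/n^2$ when $|s|\le n^{0.9}$.*

*Proof.* Fix $s$, put $\lambda=1-n/T$, and define
$$H_t=\lambda(1-t/T)I+\sum_{u\le t}W_u(W_u-zW_{u-1})',\qquad m_t=\operatorname{tr}H_t^{-1}.$$
Then $m_0=1/\nu_0$, $m_T=m$ and $1+m_0/T=1/\lambda$. Stop the process at $\lfloor T/2\rfloor$ if Lemma 4(a) fails for the first half of the sample.

Until stopping, identity (4) on $\{0,\dots,t\}$ shows that the Hermitian parts of $H_t$ and $H_t-\lambda I/T$ are at least $cI+W_tW_t'/2$. If $K$ is the inverse of either matrix, it follows that $\|K\|$, $|KW_t|$, $|K'W_t|$ and $|W_t'KW_t|$ are bounded by $C$.

Now let $K=(H_t-\lambda I/T)^{-1}$, $\xi=\xi_{t+1}$, $u=W_t+\xi$ and $v=\xi+(s/T)W_t$. The Sherman-Morrison formula gives
$$m_{t+1}-m_t=\frac\lambda T\operatorname{tr}K^2-\frac{v'K^2u}{1+v'Ku}+O(n/T^2).$$
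Write $O_p^*(\cdot)$ for a bound on the $L^p$ norm conditional on the past, with a constant depending on $p$. Then
$$v'K^2u=T^{-1}\operatorname{tr}K^2+\zeta_2+O_p^*(|s|/T),$$
$$1+v'Ku=\lambda^{-1}+\zeta_1+O_p^*\big((|s|+|m_t-m_0|)/T\big).$$
Here $\zeta_i=\xi'K^iW_t+\xi'K^i\xi-T^{-1}\operatorname{tr}K^i$ are martingale differences of size $O_p^*(T^{-1/2})$.

Since $v=(s/T)u+z\xi$, the quantity $(1+v'Ku)^{-1}=1-v'H_{t+1}^{-1}u$ is bounded by $C(1+|\xi|)=O_p^*(1)$. Expand it around $\lambda$, with the exact second-order remainder. The leading terms cancel, and we are left with
$$m_{t+1}-m_t=-\lambda\zeta_2+\lambda^2\zeta_1T^{-1}\operatorname{tr}K^2+O_p^*\big((|s|+|m_t-m_0|)/T\big).$$
Burkholder's and Gronwall's inequalities bound the $L^p$ norm of the stopped $m_T-m_0$ by $C_p|s|$, for every $p\geq2$. This proves the claim for fixed $s$.

By Lemma 4(c) and Cauchy's estimate, $m$ is $Cn$-Lipschitz on $\{\sigma\ge1\}$. A union bound over a net of size $n^C$ makes the claim uniform. □

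The next lemma is the source of the diffusion. It says that the projection on $\mathcal V$ acts, up to a small error, as the addition of the viscosity term $\nu[f,h]$ to $\mathcal B(f,h)$.

**Lemma 8.** *Let $s$ be inner and $h=h^e$. For $\mu\in\overline{\mathbb D}$ with $n^{-1}\le|\mu|\le n^2$, put $f_t=(1-\mu/T)^{T-t}$. Then*
$$(s-\mu-\nu\mu^2)\langle f_{\cdot+1},h\rangle+(1+\nu\mu)h_T-\nu\mu E(\mu)h_0=f_e+\nu\mathcal E, \tag{16}$$
*where $\mathcal E\prec|\mu|(1+d(\mu))^{-1/2}$.*

*Proof.* Let $\rho(g)=g_e-\mathcal B(g,h)$, which vanishes on $\mathcal V$. Set $\mathcal E=[f,h]-m\rho(f)$. As $\Delta f_t=\mu f_t/T$, direct calculation and summation by parts give
$$\mathcal B(f,h)=(s-\mu)\langle f_{\cdot+1},h\rangle+h_T,\qquad[f,h]=\mu(h_T-E(\mu)h_0)-\mu^2\langle f_{\cdot+1},h\rangle. \tag{17}$$
This proves the identity (16). Also,
$$[\bar f,f]\le|\mu|^2\min\Big\{1,\ \frac1{d(\mu)(2-d(\mu)/T)}\Big\}. \tag{18}$$

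To bound $\mathcal E$, fix $s$ and $\mu$. Let $f^1,f^2$ be a real $[\cdot,\cdot]$-orthonormal basis for the span of the real and imaginary parts of $f-f_0$. Omit $f^2$ if the span is one-dimensional. The vectors $Y_i=[f^i,W]$ are independent $N(0,I_n)$, and they are independent of $W^\perp=W-\sum_iY_if^i$. Put $Y=(Y_1,Y_2)$.

Let $G_\perp=\mathcal B(W^\perp,W^{\perp\prime})^{-1}$ and $v=\|G_\perp\|_F$. By Lemma 4(a) and (4), $\|G_\perp\|\le C$ w.o.p. The difference $G_\perp-G$ has rank at most four. Hence $\operatorname{tr}G_\perp=m+O(1)$ and $c\sqrt n/\Lambda\le v\le C\sqrt n$.

Let $x=(\rho(f^1),\rho(f^2))'$. Since $\rho(W)=0$, we have $\mathcal B(W^\perp,h)=W^\perp_e+Yx$. Further, $h-b'W^\perp$ lies in the span of $1,f^1,f^2$. Therefore
$$b=b_0+G_\perp Yx,\qquad b_0\in\mathcal S,$$
where $\mathcal S$ is spanned by $G_\perp W_e^\perp$, $G_\perp\mathcal B(W^\perp,1)$ and the vectors $G_\perp\mathcal B(W^\perp,f^i)$. The space $\mathcal S$ has dimension at most four and depends only on $W^\perp$.

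Condition on $W^\perp$, and let $\Pi$ be the orthogonal projector on $\mathcal S^\perp$. By (F2), w.o.p. $|\Pi G_\perp Yx|$ and $|G_\perp Yx|$ lie between $v|x|/2$ and $2v|x|$ for all vectors $x$. As $\Pi b=\Pi G_\perp Yx$, we obtain
$$|b-b_0|\le2v|x|\le4|b|\le C. \tag{19}$$
Again by (F2), $\|Y'G_\perp Y-mI\|\prec v$. So
$$Y'b-mx=Y'b_0+O_\prec(v|x|). \tag{20}$$
Because $\mathcal S$ has bounded dimension, $Y'b_0\prec|b_0|\le C$.

The entries of $Y'b-mx$ are $[f^i,h]-m\rho(f^i)$, and $\rho(1)=0$. Hence
$$\mathcal E=[f,W]'b_0+[\bar f,f]^{1/2}O_\prec(v|x|)\prec[\bar f,f]^{1/2}. \tag{21}$$
With (18), this is the required bound for fixed $(s,\mu)$.

By (6), (17) and Cauchy's estimate, $\mathcal E$ is $n^C$-Lipschitz in $(s,\mu)$, whatever the value of $T$. A net of size $n^C$ gives uniformity. □

### 5.4 Proof of Lemma 5

(i) Put $\mu=\kappa$ in (16), which is allowed by uniformity. For $e=T$ and $e=0$, respectively, we get
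$$(1+\nu\kappa)\psi=\nu\kappa\big(1-E(\kappa)h^T_0-\mathcal E/\kappa\big), \tag{22}$$
$$(1+\nu\kappa)(r-E(\kappa))=\nu\kappa E(\kappa)(h^0_0-1)+\nu\mathcal E .$$
By (10), $\psi\prec|s|/n$ and
$$r-E(\kappa)\prec\frac{|s|}n\Big(1+\frac{|s|^2}n\Big)^{-1/2}\le\min\{|s|/n,\ n^{-1/2}\}.$$

It remains to compare $E(\kappa)$ with $E(\kappa_0)=y^T$. For $|s|>n^{0.9}$, both are exponentially small by (10). For $|s|\le n^{0.9}$, Lemma 7 gives $\kappa-\kappa_0\prec|s|^3/n^2$. Since $d$ is concave and $|E'(\mu)|\le e^{-d(\mu)/2}$, the difference is $O_\prec(|s|^3n^{-2}e^{-c|s|^2/n})$. This is within the stated bound.

(ii) We use the Karhunen-Loève expansion of the reversed walk:
$$V_t=\sum_{j=1}^T\frac{Z_j\varphi_j(t)}{\omega_j},\qquad\varphi_j(t)=\sqrt{\frac{4T}{2T+1}}\,\sin\big(\vartheta_j(T-t)\big).$$
Here $\vartheta_j=(2j-1)\pi/(2T+1)$ and $\omega_j=2T\sin(\vartheta_j/2)\asymp j$. The $\varphi_j$ are orthonormal for $\langle\cdot,\cdot\rangle$, and the $Z_j$ are i.i.d. $N(0,I_n)$.

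Let $K=\lfloor n^{0.9}\rfloor$. By (F1) and (F2), w.o.p.
$$\Big\|\sum_{j\le K}Z_jZ_j'\Big\|\le Cn,\qquad\Big\|\sum_{j>K}\frac{Z_jZ_j'}{\omega_j^2}\Big\|\le Cn^{-0.8}.$$
So for every function $g$,
$$|\langle V,g\rangle|^2\le Cn\sum_{j\le K}\frac{|\langle\varphi_j,g\rangle|^2}{\omega_j^2}+Cn^{-0.8}\sum_{j>K}|\langle\varphi_j,g\rangle|^2. \tag{23}$$
Since $h^T=h^T_T-b'V$ and $|\langle\varphi_j,1\rangle|\le C/\omega_j$, we also have
$$\sum_{j>K}|\langle\varphi_j,h^T\rangle|^2\le Cn^{-0.8}. \tag{24}$$

Let $\mu_{\pm j}=T(1-e^{\pm i\vartheta_j})\in\partial\mathbb D$, so that $|\mu_{\pm j}|=\omega_j$. Then $\varphi_j$ is a bounded multiple of the *difference* of the two functions $f$ associated with $\mu_j$ and $\mu_{-j}$.

For $|\mu|\le CK$ we have $|\nu\mu|=o(1)$. So $\mu\mapsto\mu+\nu\mu^2$ is bi-Lipschitz there, and $|P(\mu)-s|\le C|\mu|$ on $\partial\mathbb D$. The points $\mu_{\pm j}$, $j\le K$, satisfy $|\mu_j-\mu_l|\ge c|j-l|$, and $|P|\ge\sigma$ at each of them. Therefore
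$$\sum_{1\le|j|\le K}|P(\mu_j)|^{-2}\le C/\sigma. \tag{25}$$

At these points, (16) with $e=T$ reads $P(\mu)\langle f,h^T\rangle=\psi+O_\prec(|\mu|/n)$. By part (i) and the bound on $|P-s|$,
$$\langle f,h^T\rangle=\psi/s+O_\prec\Big(\frac{|\mu|}{n|P(\mu)|}\Big).$$
The term $\psi/s$ cancels in the difference that defines $\varphi_j$. Now (24) and (25) give $\|h^T\|^2\prec K^2/n^2+n^{-0.8}$, and (23) gives the second bound in (ii).

(iii) At the same points, (16) with $e=0$ and part (i) give
$$P(\mu)\langle f,h^0\rangle=E(\mu)-y^T+O_\prec(n^{-1/2}+|\mu|/n).$$
Summing a geometric series,
$$P_0(\mu)\langle f,h^\circ\rangle=(E(\mu)-y^T)\Big(1+\frac{\nu_0\mu}{1+\nu_0\kappa_0}\Big)=E(\mu)-y^T+O(|\mu|/n).$$
In particular $|\langle f,h^\circ\rangle|\le C/|P_0(\mu)|$. Also $|\mu|\le C|s||P_0(\mu)|$, because $|\mu|\le2(|s|+|P_0(\mu)|)$ and both terms are at least one. Lemma 7 then yields
$$(P-P_0)\langle f,h^\circ\rangle\prec|\mu||s|^2/n^2\le|\mu|n^{-0.9}.$$
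Hence
$$\langle f,h^0-h^\circ\rangle\prec\frac{n^{-1/2}+|\mu|n^{-0.9}}{|P(\mu)|}.$$
Since $|s|\le|P|+C|\mu|$, (25) implies $\sum|\mu_j|^{-2}|P(\mu_j)|^{-2}\le C/|s|^2$. Insert these bounds in (23), and use $\|h^0-h^\circ\|\le2$ for the terms with $j>K$. □

### 5.5 Proof of Lemma 6

Throughout, $h=h^T$.

*Outer points.* The equation $\mathcal B(\bar h,h)=\bar h_T$ and Lemma 4(b) give $|s|\|h\|^2\le C(\sqrt n\|h\|+1)$. Thus $\|h\|^2\le C/|s|$.

Average $h_t=h_T-b'V_t$ over the last $\lceil Tn^{-1-\eta/2}\rceil$ dates before $T$. The average of $h_t$ is $O(n^{1/2+\eta/4}\|h\|)=o(1)$. The average of $V_t$ is a Gaussian vector with norm $O_P(n^{-\eta/4})$. So $h_T=o_P(1)$ uniformly, and $|\psi|\ge1/2$.

*Inner points.* Fix $\epsilon>0$ much smaller than $\delta$, and let
$$\mathcal D=\{s:\ \sigma_n\le\sigma\le n^\epsilon,\ |s|\le n^{1/2+\epsilon}\}.$$
If $\sigma\ge\sigma_n$ and $s\notin\mathcal D$, then (10) and Lemma 8 make $E(\kappa)$ and $\mathcal E/\kappa$ uniformly $o(1)$. The claim follows from (22).

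On $\mathcal D$ we must bound $\Psi=\psi/(\nu_0s)$ away from zero. By Lemma 5(i) and Cauchy's estimate, $\Psi'\prec1$ near $\mathcal D$. So it suffices to show that $|\Psi|\ge\delta/4$ at the points of the grid $n^{-\epsilon}(\mathbb Z+i\mathbb Z+i/2)$ that lie within $n^{-\epsilon}$ of $\mathcal D$. There are $n^{1/2+O(\epsilon)}$ such points. Only $n^{O(\epsilon)}$ of them have $|\operatorname{Im}s|<n^{3\epsilon}$.

At a grid point, apply Lemma 8 with the nonrandom $\mu=\kappa_0$. The first term of (16) is $(\nu_0-\nu)\kappa_0^2\langle f_{\cdot+1},h\rangle$, which is $o(|s|/n)$ by Lemmas 7 and 5(ii). Thus, w.o.p.,
$$\Psi=(1+o(1))\big(1-\mathcal E/\kappa_0+o(1)\big). \tag{26}$$
By (11) and $|s-\kappa_0|\le|s|^2/n$,
$$(1-o(1))\sigma_n\le d(\kappa_0)\le Cn^{2\epsilon}.$$
We now sharpen (21) in three steps.

*Step 1: the remainder in (21) is negligible.* Let $\chi=[f,f]/[\bar f,f]$. Since $|y|^{2T}\le n^{-0.4}$, summing geometric series gives
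$$|\chi|^{-2}=(1+O(n^{-0.4}))\Big(1+\frac{4(\operatorname{Im}y)^2}{(1-|y|^2)^2}\Big).$$
The last fraction is of order $(\operatorname{Im}s)^2/d(\kappa_0)^2$. So $1-|\chi|\ge n^{-O(\epsilon)}$ at every grid point, and $\chi=o(1)$ when $|\operatorname{Im}s|\ge n^{3\epsilon}$.

The Gram matrix of $f,\bar f$ for the Hermitian form associated with $[\cdot,\cdot]$ has eigenvalues $[\bar f,f](1\pm|\chi|)$. Both are at least $|\kappa_0|^2n^{-O(\epsilon)}$. By (17) and Lemma 5(ii), both $[f,h]$ and $[\bar f,h]$ are at most $C|\kappa_0|(1+|\kappa_0|\|h\|)\le|\kappa_0|n^{0.4+O(\epsilon)}$ in modulus. Hence $|Y'b|\le n^{0.4+O(\epsilon)}$. Then (20) gives $|x|\le n^{-0.6+O(\epsilon)}$, so that $v|x|\le n^{-0.1+O(\epsilon)}$.

*Step 2: the size of $b_0$.* By (6), $J(h)\le1$. Since $h_t-zh_{t-1}=\Delta h_t+(s/T)h_{t-1}$,
$$\Big(\sum_t|b'\xi_t|^2\Big)^{1/2}\le1+|s|\|h\|/\sqrt T=1+o(1).$$
By (F1), with probability tending to one, the left side is at least $(1-\sqrt\gamma-o(1))|b|$ for all $b$. With (19) and Step 1, this gives $|b_0|^2\le\beta+o(1)$.

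*Step 3: the Gaussian term.* Let $\Gamma$ be the supremum of $|[f,W]'b_1|/[\bar f,f]^{1/2}$ over unit vectors $b_1\in\mathcal S$. From (18), (21) and the first two steps,
$$|\mathcal E/\kappa_0|\le(1+o(1))\,\Gamma\sqrt{\beta/(2\sigma_n)}+o(1).$$
As $\beta<2$, the event $|\mathcal E/\kappa_0|>1-\delta/2$ therefore requires $\Gamma^2>(1/2+\delta/4)\log n$.

Conditionally on $W^\perp$, $\Gamma$ is the norm of a centered real Gaussian vector of dimension at most eight. The covariance matrix of this vector has norm at most $(1+|\chi|)/2$. Hence
$$\Pr(\Gamma^2>t)\le C(1+t)^3e^{-t/(1+|\chi|)}.$$
The probability of failure is thus at most $n^{-1/2-\delta/4+o(1)}$ at points with $|\operatorname{Im}s|\ge n^{3\epsilon}$, and at most $n^{-1/4+o(1)}$ at the others. For small $\epsilon$, the sum over the grid tends to zero. By (26), $|\Psi|\ge\delta/4$ at all grid points with probability tending to one. □

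### 5.6 Proof of Proposition 2

Write $X-D=(X-S)+(S-D)$. By Theorem 1(i), the second term contributes $o_P(n^{-1/4})$ to the numerator.

The first term contributes $T^{-2}\sum_i\pi_ig_i'\mathbf Q'\mathbf Ug_i$, where $\mathbf U$ is the lower triangular matrix of ones. Its mean is $O(\ell/T)$, because the absolute row sums of $\mathbf Q$ are $O(\ell)$. Its standard deviation is $O(T^{-2}\|\mathbf Q\|\|\mathbf U\|_F)=O(\ell/T)$. So it is $O_P(n^{-1/2})$.

In the denominator, $\|X-D\|_L$ has exact order $n^{-1/4}$. The other factor satisfies $\|X-X_0\|_L\ge\|X-\bar X\|_L$, and so is bounded away from zero in probability. □

### 5.7 Proof of Theorem 3

By the Jordan decomposition, the companion state is an invertible affine function of $(\sqrt T\,W_t,v_t)$. Here $\sqrt T\,W_t$ is an $n$-dimensional random walk started at zero, with identity innovation covariance. The process $v_t$ is a VAR(1) with a stable coefficient $A_v$ and a nonsingular stationary covariance. Fitting the VAR($p$) is equivalent to regressing $w_t=(1,W_t')'$ and $v_t$ on their lags.

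We use the standard limits for such regressions (Sims, Stock and Watson, 1990). Let $\mathsf w=(1,\mathsf W')'$, with $\mathsf W$ a standard $n$-dimensional Wiener process. Jointly with $w_{\lfloor T\cdot\rfloor}\Rightarrow\mathsf w$,
$$T^{-1}\sum w_{t-1}w_{t-1}'\Rightarrow\int\mathsf w\mathsf w',\qquad\sum\Delta w_tw_{t-1}'\Rightarrow\int d\mathsf w\,\mathsf w'.$$
Further, $\sum\Delta w_tv_{t-1}'=O_P(1)$ and $\sum w_tv_t'=O_P(\sqrt T)$. The sums of products of the innovations of $v_t$ with the regressors are $O_P(\sqrt T)$.

Fixed dummy observations add $O(1)$ to the moment matrix of the regressors. They add $O(T^{-1/2})$ to the scores of the $w$-equations and $O(1)$ to those of the $v$-equations. So they change none of these limits.

It follows that the deterministic components satisfy
$$w^D_t=(I+\mathsf A_T/T)\,w^D_{t-1}+O_P(T^{-1})\,v^D_{t-1},$$
$$v^D_t=(A_v+o_P(1))\,v^D_{t-1}+O_P(T^{-1/2})\,w^D_{t-1},$$
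where the coefficients do not depend on $t$ and
$$\mathsf A_T\Rightarrow\mathsf A=\int d\mathsf w\,\mathsf w'\Big(\int\mathsf w\mathsf w'\Big)^{-1}.$$
Stability of $A_v$ gives $\sum_{t\le T}|v_t^D|=O_P(1+\sqrt T\max_{t\le T}|w_t^D|)$. By Gronwall's inequality, $\max_{t\le T}|w^D_t|$ and $\max_{t\le T}|v^D_t|$ are $O_P(1)$, and $w^D_{\lfloor Tx\rfloor}\Rightarrow e^{x\mathsf A}\mathsf w(0)$ uniformly on $[0,1]$. This is the analogue, with an intercept, of the limit in Phillips (1998b).

After a rotation of $W$, the series $X_{it}$ equals $\varpi_i\sqrt T\,W_{1t}$ plus an affine function of $v_t$. The convergence in the theorem follows, with $U_n$ the integral of the squared $\mathsf W_1$-coordinate of $\mathsf w(x)-e^{x\mathsf A}\mathsf w(0)$. The limit law depends only on $n$.

This convergence applies in particular to $n$ independent standard Gaussian random walks. For each $n$, choose $T_n\ge12n^2$ so large that the laws of $\sqrt n\,T_n^{-2}\sum_t(X_{1t}-D_{1t})^2$ and $\sqrt n\,U_n$ are within Lévy distance $1/n$. Theorem 1(ii), applied along $(n,T_n)$, gives $\sqrt n\,U_n\xrightarrow{P}c_*$. □
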